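# Compressive Online Robust PCA Without a Background Oracle: Tracking at the n-ℓ₁ Measurement Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantee of Van Luong et al. for compressive online robust principal component analysis bounds the foreground error on the assumption that the background has been recovered accurately. We remove this assumption. We give a causal polynomial-time method that starts without training data and learns a rank-$r$ background from the compressed frames themselves. It needs $m$ Gaussian measurements per frame of length $n$, where $m$ exceeds a logarithmic minimum and the n-ℓ₁ bound of Van Luong et al. increased by $r$ degrees of freedom. Under incoherence and row-sparsity conditions, the error bound for both components halves every $O(nr/m)$ frames until it reaches the level of the recent background drift, which need not be known. No condition number or foreground magnitude enters. For a subspace moving at speed $\Delta$ per frame, the steady-state error is $O(\Delta nr/m)$, and we prove that no causal method has a smaller order of error.**

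***Index Terms*—Robust PCA, compressed sensing, subspace tracking, prior information, measurement bounds.**

ROBUST principal component analysis (RPCA) writes a data matrix as a low-rank matrix plus a sparse one [1], [2]. When the columns are video frames, the two terms are the background and the foreground. In the compressive online version, each frame is seen only through a few linear measurements and must be separated on arrival.

**Problem definition.** At time $t=1,2,\dots$ we observe

$$y_t=\Phi_t(x_t+v_t),\tag{1}$$

where $x_t\in\mathbb R^n$ is sparse, the backgrounds $v_t$ are close to a low-dimensional subspace that may move, and the $\Phi_t\in\mathbb R^{m\times n}$ are independent with i.i.d. $\mathcal N(0,1)$ entries. Priors $z_1,\dots,z_J$ for $x_t$ may be available.

Van Luong, Deligiannis, Seiler, Forchhammer and Kaup [3] combine the priors in a weighted n-ℓ₁ penalty. For a changing background, their Theorem III.1 requires

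$$m\ge\frac1\rho\Big(2\alpha\log\frac n{\bar s}+\frac75\bar s+\frac32\Big),\qquad 0<\rho<1,\tag{2}$$

with $\alpha$ and $\bar s$ as in Section I. It *assumes* that $\|\Phi_t(\hat v_t-v_t)\|_2<\sigma$ and concludes that $\|\hat x_t-x_t\|_2\le2\sigma/(1-\sqrt\rho)$. The assumption concerns an output of the algorithm. The theorem therefore leaves open whether the background can be learned at this measurement rate, and whether errors accumulate over time.

**Relation to prior work.** The measurement bounds with one or several priors in [4]–[6] treat a background that is absent or constant. ReProCS has an undersampled variant [7], but its tracking guarantee [8] uses uncompressed frames and a lower bound on most outlier magnitudes. Compressive principal component pursuit [9] uses measurements that mix all frames. For compressive subspace estimation without a foreground, Zhang and Balzano [10] prove local expected improvement rather than global convergence.

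A fixed low-rank matrix can be recovered in batch from column-wise measurements. The guarantee in [11] uses order $nr(r+\log(1/\varepsilon))$ measurements for accuracy $\varepsilon$, times a power of the condition number; see [12] for recent work on the noisy problem. The closest result with a sparse component that we know is by Pal et al. [13]. It is a batch result for a fixed subspace and a warm start. It needs $\tilde\Omega(s+r^2)$ measurements per $s$-sparse column and $\tilde\Omega(snr^4)$ in total, with further dependence on the condition number.

**Contributions.** We bound both errors without assuming anything about the outputs (Theorem III.1). The measurement condition is (2) with $3/2$ replaced by $r$, together with a logarithmic minimum. In terms of Gaussian width, it approaches the threshold of an n-ℓ₁ decoder that is given the true subspace as $\rho\to1$. The bound covers a cold start, gradual drift and abrupt changes. We also determine the minimax order of the tracking error (Section IV).

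The method keeps the penalty of [3] but changes the treatment of the background. It borrows the conic analysis of [14], covariance estimation from two independent projections [15], the spectral bound for row- and column-sparse errors used in [2] and [16], and Lepskii's selection rule [17]. The main new step is to describe the background by an ellipsoid whose accuracy contracts in the Euclidean and entrywise norms simultaneously, with no spectral gap.

**Outline.** Section I collects known facts. Section II treats one frame, and Section III gives the method and the main theorem. Section IV applies it to a moving subspace, and Section V concludes. Proofs are in the appendices.

## I. Background

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{2,\infty}$ for the largest row norm. For a convex cone $\mathcal K$ and $\gamma\sim\mathcal N(0,I_n)$, the Gaussian width $\omega(\mathcal K)$ and the statistical dimension $\operatorname{sd}(\mathcal K)$ are the first and second moments of $\sup\{\langle\gamma,h\rangle:h\in\mathcal K,\ \|h\|\le1\}$. The Gaussian Poincaré inequality gives $\omega^2\le\operatorname{sd}\le\omega^2+1$.

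For an $m_0\times n$ standard Gaussian matrix $\Phi$, Gordon's theorem [18], [14] states that

$$\|\Phi h\|\ge\big(\sqrt{m_0-1}-\omega(\mathcal K)-u\big)\|h\|\quad\text{for all }h\in\mathcal K\tag{3}$$

with probability at least $1-e^{-u^2/2}$. With the same probability, a $d_1\times d_2$ standard Gaussian matrix has norm at most $\sqrt{d_1}+\sqrt{d_2}+u$ [19]. The event that the null space of $\Phi$ meets $\mathcal K$ only at $0$ has its phase transition at $m_0=\operatorname{sd}(\mathcal K)$ [20].

The n-ℓ₁ penalty is

$$g_t(x)=\sum_{j=0}^J\beta_j\|W_j(x-z_j)\|_1,\tag{4}$$

where $z_0=0$, $\beta_j>0$, $\sum_j\beta_j=1$, and $W_j=\operatorname{diag}(w_{j1},\dots,w_{jn})$ has positive entries. Priors and weights may vary with $t$. Like the frames, they are fixed independently of the sensing matrices. Put $S_j=\operatorname{supp}(x_t-z_j)$, $s_j=|S_j|$ and $\bar w_j=\max_iw_{ji}$. We assume throughout that

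$$w_{ji}=\bar w_j\ \text{ for } i\notin S_j,\qquad \max_{0\le j\le J}s_j\le s.\tag{5}$$

The first condition holds for $W_j=I$ and for the weights analyzed in [3, eq. (51)].

Let $\mathcal C_t$ be the cone generated by $\{h:g_t(x_t+h)\le g_t(x_t)\}$. For the weights of [3], eq. (60) there gives

$$\omega(\mathcal C_t)^2\le2\alpha\log\frac n{\bar s}+\frac75\bar s,\tag{6}$$

where $\bar s=\sum_j\beta_js_j$ and $\alpha=(\min_j\bar w_j)^{-2}\sum_j\beta_j\sum_{i\in S_j}w_{ji}^2$.

## II. Sparse Signal Recovery with an Inexact Background

### A. Problem Statement

Fix $\rho\in(0,1)$, $\delta\in(0,1/2]$ and positive integers $r,s,q,D$, with $rs\le n$ and $m\le n$. Time is divided into blocks $I_k=\{kq+1,\dots,(k+1)q\}$, $k\ge0$, and the method will use accuracy levels $0,\dots,D$. Set

$$\eta=1-\rho,\qquad K=\frac{1300}\eta,\qquad\Lambda=\log\frac{nq(D+1)}\delta,\qquad s_*=\min\{s,m/\Lambda\}.$$

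A background change confined to a few pixels looks like foreground. We therefore measure backgrounds in the norm

$$\|u\|_\diamond=\max\{\|u\|,\sqrt{s_*}\,\|u\|_\infty\}.$$

For a matrix, put $\|A\|_\diamond=\sup_{\|c\|\le1}\|Ac\|_\diamond=\max\{\|A\|,\sqrt{s_*}\|A\|_{2,\infty}\}$.

A subspace $\mathcal U$ is *admissible* if $\dim\mathcal U\le r$ and its orthogonal projector $P$ satisfies $\|Pe_i\|^2\le\eta/(16s)$ for all $i$. On such a subspace, $\|u\|_\diamond=\|u\|$.

We describe the background by an ellipsoid $\mathcal E(B)=\{Bc:\|c\|\le1\}$. A matrix $B$ with at most $r$ columns is *$\varepsilon$-valid for block $k$* if, for some admissible $\mathcal U$:

- **(V1)** every point of $\mathcal E(B)$ and every $v_t$, $t\in I_k$, is within $\diamond$-distance $\varepsilon$ of $\mathcal U$;
- **(V2)** every $v_t$, $t\in I_k$, is within Euclidean distance $\varepsilon$ of $\mathcal E(B)$.

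### B. The Frame Decoder

Split the rows of $(\Phi_t,y_t)$ into four groups $(\Phi_t^l,y_t^l)$, $l=0,1,2,3$. Groups 1, 2 and 3 have $m'=\lfloor\eta m/12\rfloor$ rows each and are reserved for learning. With the other $m_0=m-3m'$ rows we solve

$$\min_{x,c}\ g_t(x)\quad\text{s.t.}\quad\|y_t^0-\Phi_t^0(x+Bc)\|\le2\sqrt m\,\varepsilon,\quad\|c\|\le1.\tag{7}$$

The decoder returns $\hat x_t$ and $\hat v_t=B\hat c$, or zeros if (7) is infeasible.

**Proposition II.1.** *Let $B$ be a fixed matrix that is $\varepsilon$-valid for the block containing $t$. If $m\ge(\omega(\mathcal C_t)^2+r)/\rho$ and $\eta m\ge12$, then with probability at least $1-3e^{-\eta^2m/1152}$,*

$$\|\hat x_t-x_t\|+\|\hat v_t-v_t\|_\diamond\le K\varepsilon.\tag{8}$$

*Proof:* See Appendix A. ■

Since $K>1$, this bound alone would allow errors to grow if $\hat v_t$ were fed back into $B$. The reserved rows provide the contraction.

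## III. The Proposed Tracking Method

### A. The Drift of the Background

Fix $\mu\ge1$ and put $a=\sqrt{\mu r/q}$ and $\chi=1+\mu r/m$. Let $V_k=[v_t]_{t\in I_k}$. For $k\ge1$, define the *drift*

$$\sigma_k=\min_L\ \max\Big\{\|aV_{k-1}-L\|_\diamond,\ \max_{t\in I_k}\min_{\|c\|\le1}\|v_t-Lc\|_\diamond\Big\},\tag{9}$$

where $L$ ranges over $n\times q$ matrices with admissible column space. The minimum is attained by compactness. Set $\sigma_0=\infty$.

The drift is defined for every background sequence. It vanishes when the previous block lies in an admissible subspace and each new background is a combination of that block with squared coefficient norm at most $\mu r/q$. Thus $\mu$ plays the role of the usual incoherence parameter of the right singular vectors.

### B. The Algorithm

**Background update.** Suppose that block $k$ has been decoded by (7) with tolerance $\varepsilon$. Let $\operatorname{clip}_\theta$ project each entry onto $[-\theta,\theta]$, and set

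$$\theta=K\varepsilon\big(s_*^{-1/2}+40\sqrt{\Lambda/m'}\big),\qquad\lambda=\varepsilon/32.$$

For $l=1,2,3$, form

$$\tilde v_t^l=\hat v_t+\operatorname{clip}_\theta\Big(\hat x_t+\frac1{m'}(\Phi_t^l)^{\mathrm T}\big(y_t^l-\Phi_t^l(\hat x_t+\hat v_t)\big)\Big),\qquad Y_l=a[\tilde v_t^l]_{t\in I_k}.\tag{10}$$

Let $M=\frac12(Y_1Y_2^{\mathrm T}+Y_2Y_1^{\mathrm T})$. Among its $r$ largest eigenvalues, keep those exceeding $4\lambda^2$. Put them in a diagonal matrix $\Sigma^2$ and their orthonormal eigenvectors in $Q$. The updated matrix is

$$B^+=Y_3T,\qquad T=\tfrac12(Y_1+Y_2)^{\mathrm T}Q\Sigma^{-1}.\tag{11}$$

If no eigenvalue is kept, $T$ is a zero column.

**Choice of tolerance.** The drift is unknown, so we run the tolerances $\varepsilon_p=2^{-p}R$, $0\le p\le D$, on the same measurements. Here $R$ is an upper bound on the size of the backgrounds.

> **Algorithm 1.** Initialize $B^{(0)}=\dots=B^{(D)}=0$. For $k=0,1,\dots$:
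>
> 1. When a frame $t\in I_k$ arrives, solve (7) with $(B^{(p)},\varepsilon_p)$ for each $p$, obtaining $(\hat x_t^p,\hat v_t^p)$.
> 2. Output as $(\hat x_t,\hat v_t)$ the candidate with the largest $p$ such that
> $$\|\hat x_t^p-\hat x_t^{p'}\|+\|\hat v_t^p-\hat v_t^{p'}\|\le2K\varepsilon_{p'}\quad\text{for all }p'\le p.$$
> 3. At the end of the block, for each $p<D$, apply (10)–(11) with tolerance $\varepsilon_p$ to the level-$p$ candidates. Store the result as $B^{(p+1)}$, and keep $B^{(0)}=0$.

The cost is $D+1$ convex programs per frame and $D$ eigendecompositions per block.

### C. Performance Guarantees

**Theorem III.1.** *There are constants $C_0,C_1$, depending only on $\rho$, for which the following holds. Suppose that (5) and $\|v_t\|_\diamond\le R$ hold for all $t$, and that:*

1) *the number of measurements satisfies $m\ge C_0\Lambda$ and, for all $t$,*
$$m\ge\frac{\omega(\mathcal C_t)^2+r}\rho;\tag{12}$$

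2) *the block length satisfies $q\ge C_0\chi\mu nr/m$;*

3) *within each block, every coordinate lies in the support of at most $b=qs_*/(C_0\chi\mu rs)$ foregrounds.*

*Then for each $k\ge0$, with probability at least $1-\delta$, the outputs of Algorithm 1 at all $t\in I_k$ satisfy*

$$\|\hat x_t-x_t\|+\|\hat v_t-v_t\|\le C_1\max\Big\{2^{-D}R,\ \max_{0\le i\le k}2^{-(k-i)}\min\{R,\sqrt\chi\,\sigma_i\}\Big\}.\tag{13}$$

*For the weights of [3], condition (12) follows from*

$$m\ge\frac1\rho\Big(2\alpha\log\frac n{\bar s}+\frac75\bar s+r\Big).$$

*Proof:* See Appendix B. ■

The right side of (13) depends on the true backgrounds and not on any estimate. The term $i=0$ equals $2^{-k}R$ and is the cost of the cold start. Every later change, however large, is forgotten at the same rate. The failure probability for a block does not grow with $k$.

Condition (12) is nearly the best possible for this penalty. A decoder that is given an admissible $r$-dimensional subspace $\mathcal U\ni v_t$ can minimize $g_t(x)$ subject to $y_t\in\Phi_t(x+\mathcal U)$. Its phase transition is at $\operatorname{sd}(\mathcal C_t+\mathcal U)$. By Lemma A.1, this is at least $(1-\sqrt\eta/2)(\omega(\mathcal C_t)^2+r)$.

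Admissibility and condition 3 do not appear in [3], but conditions of this type are needed once the background is unknown. For example, a pixel that is always in the foreground never reveals its background value. For bounded $\mu$ and $m\gtrsim s\Lambda$, condition 3 permits each pixel to be covered for a fraction of order $1/r$ of the time, as in uncompressed RPCA with arbitrary supports [16].

## IV. Results for a Moving Subspace

We now evaluate the theorem on an explicit model. Let $v_t=A_tu_t$, where $A_t\in\mathbb R^{n\times r}$ has admissible range, and suppose that

$$\|A_t\|\le R,\quad\|A_{t+1}-A_t\|_\diamond\le\Delta,\quad\|u_t\|\le1,\quad\frac q{\mu r}I\preceq\sum_{t\in I_k}u_tu_t^{\mathrm T}\preceq\frac{\mu q}rI\tag{14}$$

for all $t$ and $k$. The last condition says that each block excites all coefficient directions. The matrices $A_t$ may be arbitrarily ill-conditioned.

**Corollary IV.1.** *Assume (14) and the hypotheses of Theorem III.1, with $q=\lceil C_0\chi\mu nr/m\rceil$. For each $k$, with probability at least $1-\delta$, all $t\in I_k$ satisfy*

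$$\|\hat x_t-x_t\|+\|\hat v_t-v_t\|\le C_2\Big(2^{-\min\{k,D\}}R+\Delta\frac{nr}m\Big),$$

*where $C_2$ depends only on $\rho$ and $\mu$.*

The second term cannot be improved, even with exact training data.

**Theorem IV.2.** *Let $\mu\ge2$, $q\ge r$, $m\le n/2$, $256rs\le\eta n$ and $\Delta nr/m\le R/2$. Fix $t$ and any estimator $\hat v_t$ based on the observations and sensing matrices up to time $t$. Then some sequence satisfying (14), with zero foregrounds, has*

$$\Pr\Big(\|\hat v_t-v_t\|\ge\frac{\Delta nr}{140\,m}\Big)\ge1-2^{-n}.$$

*This remains true if the estimator is also given all $u_{t'}$, and all $A_{t'}$ with $t'\le t-nr/(2m)$.*

*Proof:* Both results are proved in Appendix C. ■

For fixed $\rho$ and $\mu\ge2$, the minimax steady-state separation error is therefore of order $\Delta nr/m$ wherever both results apply with $2^{-D}R\le\Delta nr/m$. Algorithm 1 attains it without knowing $\Delta$.

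## V. Conclusion

The assumption of an accurate background estimate in the n-ℓ₁ guarantee can be replaced by a proved error bound, at the cost of $r$ degrees of freedom per frame and identifiability conditions on the data. The resulting tracking error has optimal order.

Our theorem concerns Algorithm 1 rather than the nuclear-norm update of [3], and its constants are large. As in the analysis of [3], foreground priors and weights are treated as given, and the weights behind (6) depend on $x_t$. The choice $W_j=I$ with fixed $\beta_j$ avoids that dependence, and $J=0$ needs no priors. We have not analyzed the reuse of inexact foreground estimates as priors.

## Appendix A: The Frame Decoder

**Lemma A.1.** *Let $\mathcal U$ be admissible with projector $P$. Put $\kappa=\sqrt\eta/2$ and $\omega=\omega(\mathcal C_t)$. Then $\|Ph\|\le\kappa\|h\|$ on $\mathcal C_t$, and*

$$\operatorname{sd}(\mathcal C_t+\mathcal U)\le r+1+\frac{\omega^2}{1-\kappa^2}.$$

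*If $\dim\mathcal U=r$, then also $\operatorname{sd}(\mathcal C_t+\mathcal U)\ge(1-\kappa)(r+\omega^2)$.*

*Proof:* If $g_t(x_t+h)\le g_t(x_t)$, then (5) and the triangle inequality give

$$0\ge\sum_j\beta_j\bar w_j\big(\|h_{S_j^c}\|_1-\|h_{S_j}\|_1\big)\ge\Big(\sum_j\beta_j\bar w_j\Big)\big(\|h\|_1-2\sqrt s\,\|h\|\big).$$

Hence $\|Ph\|\le\|h\|_1\max_i\|Pe_i\|\le\kappa\|h\|$.

Write $P^\perp=I-P$. The cone $\mathcal C_t+\mathcal U$ is the orthogonal sum of $\mathcal U$ and $P^\perp\mathcal C_t$, so its statistical dimension is $\dim\mathcal U+\operatorname{sd}(P^\perp\mathcal C_t)$.

Let $\mathcal H=\{h\in\mathcal C_t:\|h\|\le1\}$. The part of $P^\perp\mathcal C_t$ in the unit ball contains $P^\perp\mathcal H$ and is contained in $(1-\kappa^2)^{-1/2}P^\perp\mathcal H$. The expectation of $\sup_{h\in\mathcal H}\langle\gamma,P^\perp h\rangle$ is at most $\omega$ by Jensen's inequality. It is at least $\omega-\kappa\sqrt r$, because $\langle\gamma,Ph\rangle\le\kappa\|P\gamma\|$ on $\mathcal H$. Thus

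$$(\omega-\kappa\sqrt r)_+\le\omega(P^\perp\mathcal C_t)\le\omega/\sqrt{1-\kappa^2}.$$

Both claims follow from $\omega^2\le\operatorname{sd}\le\omega^2+1$ applied to $P^\perp\mathcal C_t$, together with $2\omega\sqrt r\le\omega^2+r$. ■

***Proof of Proposition II.1:*** Take $\mathcal U$ from the definition of validity, and take $\|c_t\|\le1$ with $\|v_t-Bc_t\|\le\varepsilon$. By (V1), $\|P^\perp B\|\le\varepsilon$. Lemma A.1 and $\eta m\ge12$ give

$$\omega(\mathcal C_t+\mathcal U)^2\le\frac{(1-\eta)m}{1-\eta/4}+1\le\Big(1-\frac\eta2\Big)m,\qquad m_0-1\ge\Big(1-\frac\eta3\Big)m.$$

The square roots of the two right sides differ by at least $\eta\sqrt m/12$. Apply (3) with $u=\eta\sqrt m/24$, and use Gaussian concentration and $\operatorname{rank}B\le r\le m$. With the stated probability,

$$\|\Phi_t^0w\|\ge\frac{\eta\sqrt m}{24}\|w\|\quad\text{for all }w\in\mathcal C_t+\mathcal U,$$

$$\|\Phi_t^0(v_t-Bc_t)\|\le2\sqrt m\,\varepsilon,\qquad\|\Phi_t^0P^\perp B\|\le3\sqrt m\,\varepsilon.$$

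On this event $(x_t,c_t)$ is feasible. A minimizer exists because $g_t$ is coercive, and $h=\hat x_t-x_t\in\mathcal C_t$.

Put $d=\hat c-c_t$ and $w=h+PBd$. Feasibility of both points gives $\|\Phi_t^0(h+Bd)\|\le4\sqrt m\,\varepsilon$. Since $\|d\|\le2$, we get $\|\Phi_t^0w\|\le10\sqrt m\,\varepsilon$, and so $\|w\|\le240\varepsilon/\eta$. By Lemma A.1,

$$\|h\|\le2\|P^\perp h\|\le2\|w\|,\qquad\|PBd\|\le3\|w\|.$$

It follows that $\|\hat v_t-v_t\|\le3\|w\|+3\varepsilon$.

By (V1), $\hat v_t-v_t$ is within $\diamond$-distance $2\varepsilon$ of $\mathcal U$, where the two norms agree. Hence $\|\hat v_t-v_t\|_\diamond\le\|\hat v_t-v_t\|+4\varepsilon$. The left side of (8) is at most $5\|w\|+7\varepsilon\le K\varepsilon$. ■

## Appendix B: Bound on the Tracking Error

**Supporting results.** The first lemma controls the back-projection noise in (10).

**Lemma B.1.** *Let $h_1,\dots,h_q\in\mathbb R^n$ be fixed, with $\|h_t\|\le\tau\sqrt{m'}$. Let $\Psi_t$ be independent $m'\times n$ standard Gaussian matrices, and let $N$ have columns $N_t=\Psi_t^{\mathrm T}\Psi_th_t/m'-h_t$. The event*

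$$\mathcal G=\{\|\Psi_th_t\|^2\le2m'\|h_t\|^2\text{ for all }t\}$$

*has probability at least $1-qe^{-m'/8}$. For fixed matrices $X,X'$ and $u>0$,*

$$\Pr\Big(\mathcal G\text{ and }\|XNX'\|>14\tau\sqrt{\operatorname{rank}X+\operatorname{rank}X'+u}\ \|X\|\|X'\|\Big)\le e^{-u}.$$

*Proof:* The first claim is the chi-square Chernoff bound. For the second, fix a unit vector $f$ and an index with $h_t\ne0$. Put

$$\bar h=h_t/\|h_t\|,\qquad\xi=\Psi_t\bar h,\qquad Z=\|\xi\|^2/m'-1,\qquad f'=f-\langle f,\bar h\rangle\bar h.$$

Then

$$f^{\mathrm T}N_t=\|h_t\|\big(\langle f,\bar h\rangle Z+\langle\Psi_tf',\xi\rangle/m'\big).$$

Let $\mathcal G_t=\{Z\le1\}$. Given $\xi$ in this event, the second term in parentheses is a centered Gaussian of variance at most $2/m'$.

For $|z|\le m'/4$, the chi-square moment generating function gives $\mathbb Ee^{zZ}\le e^{2z^2/m'}$. For $|z|>m'/4$, we have $e^{zZ}\le e^{|z|}\le e^{4z^2/m'}$ on $\mathcal G_t$. Consequently

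$$\mathbb E\big[e^{zf^{\mathrm T}N_t}\mathbf 1_{\mathcal G_t}\big]\le e^{5z^2\tau^2}\quad\text{for all real }z.$$

The columns are independent, and those with $h_t=0$ vanish. So for each unit $c\in\mathbb R^q$ and $y>0$,

$$\Pr(\mathcal G,\ f^{\mathrm T}Nc>y)\le e^{-y^2/(20\tau^2)}.$$

Let $d=\operatorname{rank}X+\operatorname{rank}X'$. Take $1/4$-nets of the unit spheres of the row space of $X$ and the column space of $X'$, with at most $9^d$ pairs in total. The norm of $N$ between these spaces is at most twice the maximum of $f^{\mathrm T}Nc$ over the pairs. A union bound with $y=7\tau\sqrt{d+u}$ finishes the proof, since $49/20>\log9$. ■

The second lemma is deterministic. It allows $\|H_l\|$ to be much larger than $\lambda$, which is what permits the coefficient one on $r$ in (12).

**Lemma B.2.** *Let $L$ have rank at most $r$, and let $\Pi$ project onto its row space. Suppose that $Y_l=L+H_l$ for $l=1,2$, with $\|H_l\Pi\|\le\lambda$ and $\|H_1H_2^{\mathrm T}\|\le\lambda^2$. Define $T$ by (11). Then every point of $\mathcal E(L)$ is within distance $7\lambda$ of $\mathcal E(LT)$, and*

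$$\|T\|\le\frac32+\frac{\max\{\|H_1\|,\|H_2\|\}}{2\lambda}.$$

*Proof:* Put $\bar L=\frac12(Y_1+Y_2)\Pi$, so that $\|\bar L-L\|\le\lambda$. We have

$$Y_1Y_2^{\mathrm T}=Y_1\Pi Y_2^{\mathrm T}+H_1(I-\Pi)H_2^{\mathrm T}.$$

The last term has norm at most $2\lambda^2$. The symmetric part of the first is

$$\bar L\bar L^{\mathrm T}-\tfrac14(H_1-H_2)\Pi(H_1-H_2)^{\mathrm T}.$$

Therefore $M=\bar L\bar L^{\mathrm T}+E$ with $\|E\|\le3\lambda^2$.

By Weyl's inequality, at most $r$ eigenvalues of $M$ exceed $4\lambda^2$, so all of them are kept. Hence $\bar L\bar L^{\mathrm T}\preceq Q\Sigma^2Q^{\mathrm T}+7\lambda^2I$, and each unit vector $f$ satisfies

$$\|L^{\mathrm T}f\|\le\|\Sigma Q^{\mathrm T}f\|+4\lambda.\tag{15}$$

If no eigenvalue is kept, this proves the lemma.

Otherwise $\|\Sigma^{-1}\|\le1/(2\lambda)$. The matrix $Z=\Pi T=\bar L^{\mathrm T}Q\Sigma^{-1}$ satisfies

$$Z^{\mathrm T}Z=I-\Sigma^{-1}Q^{\mathrm T}EQ\Sigma^{-1},\qquad\bar LZ=Q\Sigma-EQ\Sigma^{-1}.$$

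Thus $\|Z\|\le3/2$. Since $LT=LZ$, it follows that

$$\|LT-Q\Sigma\|\le\|L-\bar L\|\|Z\|+\|E\|\|\Sigma^{-1}\|\le3\lambda.$$

With (15), this gives $\|L^{\mathrm T}f\|\le\|(LT)^{\mathrm T}f\|+7\lambda$ for every unit $f$. The two norms are the support functions of $\mathcal E(L)$ and $\mathcal E(LT)$, so the first claim follows. The second follows from $\|Z\|\le3/2$ and

$$(I-\Pi)T=\tfrac12(I-\Pi)(H_1+H_2)^{\mathrm T}Q\Sigma^{-1}.\qquad\blacksquare$$

**Proposition B.3.** *Assume the hypotheses of Theorem III.1, with $C_0$ sufficiently large. Let $B$ be a fixed matrix that is $\varepsilon$-valid for block $k$, and suppose that*

$$\sigma_{k+1}\le\zeta:=\varepsilon/\sqrt{C_0\chi}.$$

*Then $B^+$ is $(\varepsilon/2)$-valid for block $k+1$, except with probability at most $16nq\,e^{-5\Lambda}$.*

*Proof:* Below, $C$ denotes constants that depend on $\rho$ but not on $C_0$. For large $C_0$, Proposition II.1 gives (8) throughout $I_k$, except with probability $3qe^{-5\Lambda}$. Condition on matrices $\Phi_t^0$ for which this holds. The errors

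$$h_t=x_t+v_t-\hat x_t-\hat v_t$$

are now fixed, and the three reserved groups of rows remain independent.

Let $N^l$ be the matrix of Lemma B.1 built from group $l$, with $\tau=K\varepsilon/\sqrt{m'}$. The three events $\mathcal G$ hold except with probability $3qe^{-5\Lambda}$. Since $m'\ge\eta m/24$, condition 2 and the definitions give

$$a\tau\sqrt n\le C\zeta,\qquad a\tau\sqrt q\le C\varepsilon\sqrt\chi,\qquad\theta\le C\varepsilon/\sqrt{s_*}.\tag{16}$$

Every application of Lemma B.1 below has $u=5\Lambda$. We also use $r,\Lambda\le n$.

*1) Clipping:* Apply Lemma B.1 to each of the $3nq$ entries of the $N^l$. All are bounded by $14\tau\sqrt{2+5\Lambda}\le40\tau\sqrt\Lambda$. With (8), this gives

$$\|v_t-\hat v_t+N_t^l\|_\infty\le\theta.$$

The vector clipped in (10) equals $x_t+(v_t-\hat v_t+N_t^l)$. Hence $S_t^l:=\tilde v_t^l-v_t-N_t^l$ vanishes outside the support of $x_t$, and its entries are at most $2\theta$ in absolute value.

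The matrix $S^l$ has at most $s$ nonzero entries per column and $b$ per row. Schur's test gives $\|S^l\|\le2\theta\sqrt{sb}$, and clearly $\|S^l\|_{2,\infty}\le2\theta\sqrt b$. By (16) and condition 3,

$$a\|S^l\|_\diamond\le2a\theta\sqrt{sb}\le C\zeta.$$

Let $L$ attain $\sigma_{k+1}$ in (9), with column space $\mathcal U$ and row projector $\Pi$. Then $Y_l=L+H_l$, where

$$H_l=aN^l+F_l,\qquad F_l=aS^l+aV_k-L,\qquad\|F_l\|_\diamond\le C\zeta.\tag{17}$$

*2) The first two groups:* Lemma B.1, (16) and (17) give, for $l=1,2$,

$$\|H_l\Pi\|\le C\zeta,\qquad\|H_l\|\le C\varepsilon\sqrt\chi.$$

The matrix $H_2$ depends only on group 2 and has rank at most $n$. Conditioning on it, apply Lemma B.1 to $N^1$ with $X=I$ and $X'=H_2^{\mathrm T}$. This yields

$$\|H_1H_2^{\mathrm T}\|\le C\zeta\|H_2\|\le C\varepsilon^2/\sqrt{C_0}.$$

For large $C_0$, the hypotheses of Lemma B.2 hold with $\lambda=\varepsilon/32$. In particular, $\|T\|\le C\sqrt\chi$.

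*3) The third group:* The matrix $T$ has rank at most $r$ and is independent of $N^3$. Apply Lemma B.1 with $X'=T$, first for $X=I$ and then for each $X=e_i^{\mathrm T}$. Since $s_*(r+\Lambda)\le sr+m\le2n$,

$$a\|N^3T\|_\diamond\le Ca\tau\max\big\{\sqrt n,\sqrt{s_*(r+\Lambda)}\big\}\|T\|\le C\zeta\|T\|.$$

With (17), and for large $C_0$, we obtain

$$\|B^+-LT\|_\diamond=\|H_3T\|_\diamond\le C\zeta\sqrt\chi=C\varepsilon/\sqrt{C_0}\le\lambda.\tag{18}$$

*4) Validity:* We may assume $\zeta\le\varepsilon/4$. By (18), every point of $\mathcal E(B^+)$ is within $\diamond$-distance $\lambda$ of $\mathcal U$. By (9), every background of block $k+1$ is within $\diamond$-distance $\zeta$ of $\mathcal E(L)\subset\mathcal U$. This proves (V1).

By Lemma B.2 and (18), each such background is within Euclidean distance $\zeta+7\lambda+\lambda\le\varepsilon/2$ of $\mathcal E(B^+)$. This proves (V2).

We applied Lemma B.1 at most $3nq+n+6\le10nq$ times. Adding the earlier $6qe^{-5\Lambda}$ gives the stated probability. ■

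***Proof of Theorem III.1:*** Fix $k$ and define

$$\bar\varepsilon=\max_{0\le i\le k}2^{-(k-i)}\min\{R,\sqrt{C_0\chi}\,\sigma_i\}.$$

Then $2^{-k}R\le\bar\varepsilon\le R$. Let $p^*$ be the largest $p\le D$ with $\varepsilon_p\ge\bar\varepsilon$. It satisfies $p^*\le k$ and $\varepsilon_{p^*}\le2\max\{2^{-D}R,\bar\varepsilon\}$.

Fix $p\le p^*$. The level-$p$ matrix used in block $k$ arises by $p$ updates from the zero matrix used in block $k-p$. That zero matrix is $R$-valid, with $\mathcal U=\{0\}$. For $1\le i\le p$, the inequality $\bar\varepsilon\le2^{-p}R$ gives

$$\min\{R,\sqrt{C_0\chi}\,\sigma_{k-p+i}\}\le2^{-i}R<R.$$

Hence $\sigma_{k-p+i}\le\varepsilon_{i-1}/\sqrt{C_0\chi}$, which is the drift hypothesis of Proposition B.3 for the $i$th update.

The matrix entering a block depends only on earlier blocks. We can therefore apply Proposition B.3 conditionally $p$ times, and then Proposition II.1 in block $k$. This shows that all level-$p$ candidates in block $k$ have error at most $K\varepsilon_p$. Summed over $p\le p^*$, the failure probability is at most

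$$16nq(D+1)^2e^{-5\Lambda}\le16\delta e^{-3\Lambda}\le\delta.$$

On the remaining event, level $p^*$ passes the test in Step 2 by the triangle inequality. The selected level is thus at least $p^*$, and its candidate is within $2K\varepsilon_{p^*}$ of the level-$p^*$ candidate. Its error is at most $3K\varepsilon_{p^*}$.

This proves (13) with $C_1=6K\sqrt{C_0}$. The last assertion of the theorem follows from (6). ■

## Appendix C: Bounds for a Moving Subspace

***Proof of Corollary IV.1:*** For $k\ge1$, put $G=[u_t]_{t\in I_{k-1}}$ and $L=aA_{kq}G$. By (14), $\|G^\dagger\|\le a$ and $a\|G\|\le\mu$.

For $t\in I_k$, the vector $c=G^\dagger u_t/a$ has norm at most one, and

$$\|v_t-Lc\|_\diamond=\|(A_t-A_{kq})u_t\|_\diamond\le q\Delta.$$

For any unit vector $c$ indexed by $I_{k-1}$, summation by parts gives

$$(aV_{k-1}-L)c=-a\sum_{t'=(k-1)q+1}^{kq-1}(A_{t'+1}-A_{t'})\sum_{t\in I_{k-1},\,t\le t'}c_tu_t.$$

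Each inner sum has norm at most $\|G\|$. Hence $\sigma_k\le\mu q\Delta$. Insert this in (13) and use $\chi\le1+\mu$, which holds because $m\ge r$. ■

***Proof of Theorem IV.2:*** We may assume $\Delta>0$. Let $u_{t'}$ cycle through the standard basis of $\mathbb R^r$. Since $q\ge r$ and $\mu\ge2$, the coefficient conditions in (14) hold.

Let the columns of $U$ be the normalized indicators of $r$ disjoint sets of $\lfloor n/r\rfloor$ coordinates. Put $\nu=r\lfloor n/(2m)\rfloor$, so that $nr/(4m)\le\nu\le nr/(2m)$. Draw $w$ uniformly from the cube $[-n^{-1/2},n^{-1/2}]^n$ and set

$$A_{t'}=\frac R2U+\Delta\min\{(t'-t+\nu)_+,\nu\}\,wu_t^{\mathrm T}.$$

We have $\|w\|_\diamond\le1$ and $\nu\Delta\le R/4$. So the increments have $\diamond$-norm at most $\Delta$, the singular values lie in $[R/4,3R/4]$, and the row norms are at most $R\sqrt{r/n}$. The projector onto the range of $A_{t'}$ then satisfies

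$$\|Pe_i\|^2\le16r/n\le\eta/(16s).$$

Thus (14) holds for every $w$. The side information in the theorem does not depend on $w$.

At most $\nu/r$ frames up to time $t$ depend on $w$. Condition on the sensing matrices and on any randomness of the estimator. The data then depend on $w$ only through its projection onto a fixed subspace of dimension $d=\lfloor n/2\rfloor$. The same is true of

$$\hat w=\big(\hat v_t-\tfrac R2Uu_t\big)/(\nu\Delta).$$

The cube lies in the unit ball, and the $d$-dimensional unit ball has volume at most $(2\pi e/d)^{d/2}$. By Fubini's theorem, the set of $w$ in the cube with $\|\hat w-w\|\le1/35$ has volume at most

$$\Big(\frac{2\pi e}d\Big)^{d/2}\Big(\frac{2\pi e}{n-d}\Big)^{(n-d)/2}35^{-(n-d)}\le\Big(\frac{4\pi e}{35n}\Big)^{n/2},$$

where we used $d^d(n-d)^{n-d}\ge(n/2)^n$. The cube has volume $(4/n)^{n/2}$, so this set has probability at most $(\pi e/35)^{n/2}\le2^{-n}$.

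Outside it, $\|\hat v_t-v_t\|\ge\nu\Delta/35\ge\Delta nr/(140m)$. Averaging over $w$ yields a fixed sequence with the claimed property. ■
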